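# Confidence bands for additive convex median functions using sign-tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** Independent responses are recorded at $n$ design points in $\mathbb R^d$. All that is known about their distributions is that the median function is a sum of at most $s$ convex functions of single coordinates. We construct simultaneous confidence bands for this function and its components, valid for every sample size and every design. For fixed $s$ they attain the rates which Dümbgen obtained for one covariate, with $\log(nd)$ in place of $\log n$ and a factor $(\log(ed))^{1/2}$ in the linear case. For Hölder exponents below two this needs only lower bounds on the design and on the error mass near the median. For exponent two and $d>1$ we assume a random design and bounded densities. The Hölder rates follow from a pointwise oracle inequality which requires no smoothness of any component.

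## 1. Introduction

Let $X_1,\dots,X_n\in\mathbb R^d$ be fixed, and let $Y_1,\dots,Y_n$ be independent random variables such that $f(X_i)$ is a median of $Y_i$, where

$$f(x)=f_0+f_1(x_1)+\dots+f_d(x_d). \tag{1}$$

The components $f_k:\mathbb R\to(-\infty,\infty]$ are convex. They are centered by $\int_Jf_k=0$ for a given compact interval $J$ of positive length, and at most $s$ of them are nonzero. The number $s$ is given, and $s=d$ is allowed. We write $\mathcal G$ for the class of all such functions. Our aim is to find data-dependent functions $\hat L,\hat U,\hat L_k,\hat U_k$ with

$$\mathbb P\big(\hat L\le f\le\hat U\ \text{ and }\ \hat L_k\le f_k\le\hat U_k\text{ for all }k\big)\ge1-\alpha. \tag{2}$$

For $d=1$, Dümbgen [7] inverted a multiscale sign-test. His Theorem 1 gives the rate $n^{-1/2}$ for linear $f$ and the rate $(\log n/n)^{\beta/(2\beta+1)}$ for Hölder exponent $\beta\in(1,2]$. Univariate Gaussian models are treated in [6] and, for intervals at one point, by Cai, Low and Xia [3]. The closest multivariate result is that of Datta, Mukherjee and Sen [5] for Gaussian white noise. Their band is valid for all convex functions, and its rate for a function of $s$ variables is $(\log n/n)^{\beta/(2\beta+s)}$.

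Additive functions can be *estimated* at univariate rates; see Stone [15], Horowitz and Lee [10] for quantiles, and Mammen and Yu [14] for monotone components. Bands for smooth additive mean functions, with asymptotic coverage, are given in [1] and [12]. We know of no earlier band which combines univariate rates with finite-sample validity under (1) alone. We construct one here. For $d=1$ it satisfies the conclusions of [7, Theorem 1] under the assumptions made there.

Section 2 introduces the tests and Section 3 the bands. Section 4 contains the two theorems and their proofs. Section 5 lists what remains open.

## 2. Definition of the test statistic

As in [7], let $\underline{\rm sign}(v):=1$ for $v>0$ and $\underline{\rm sign}(v):=-1$ otherwise. It would be natural to add up the signs of residuals in strips $\{x:x_k\in I\}$. But if the errors may have atoms, a few observations at which the other components are misfitted can outweigh the rest of the strip. We therefore allow parts of a strip to be cut out. The cuts are either paid for by a penalty or read off a pilot function $\tilde g\in\mathcal G$.

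For an interval $I$ put

$${\rm dev}(\varphi,I):=\inf_{\bar\varphi\text{ affine}}\ \sup_I|\varphi-\bar\varphi|.$$

A *dyadic interval* is a set $I=[i2^{-j},(i+1)2^{-j})$ with integers $i$ and $j\ge0$. We write $I^r$ for $I$ together with its $r$ nearest dyadic neighbors of the same length on either side.

If $I\subset[i',i'+1)$ with $i'\in\mathbb Z$, its weight is $\pi(I):=2^{-|i'|}|I|^2/6$. A list of $\ell\ge1$ dyadic intervals $I_1,\dots,I_\ell$ describes its union $B$ and has weight $\pi(B):=2^{-\ell}\prod_i\pi(I_i)$. For integers $j,j'\ge1$ let

$$F_k(j,j'):=\bigcup\big\{I\text{ dyadic}:\ |I|=2^{-j},\ {\rm dev}(\tilde g_k,I^{10})\le2^{-j'}\big\}.$$

A *factor* $E_k$ is either a set $B$, with weight $\pi(B)/2$, or a set $B\cap F_k(j,j')$, with weight $2^{-j-j'-1}\pi(B)$. A *test set* is

$$E=\{x\in\mathbb R^d:x_k\in E_k\text{ for }k\in S\},\qquad\emptyset\ne S\subset\{1,\dots,d\}. \tag{3}$$

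Its weight $\pi(E)$ is $(2d)^{-\#S}$ times the product of the weights of its factors. Different descriptions of one set count as different test sets. The weights of the factors for one coordinate add up to one, so

$$\sum_E\pi(E)=(1+1/(2d))^d-1<1.$$

We put $\Gamma(E):=(2\log(1/\pi(E)))^{1/2}$, which is at least one, and $|E|:=\prod_{k\in S}|E_k|$.

The observations are divided into *stages* by labels $\omega_i$. These are independent of each other and of the data, with $\mathbb P(\omega_i=q)=2^{-q}$ for $q\ge1$. Let $N_q(E)$ be the number of indices with $\omega_i=q$ and $X_i\in E$. The statistic of stage $q$ is

$$T_q(g\,|\,\tilde g):=\sup_{E:\,N_q(E)>0}\ \max_{\pm}\Big(N_q(E)^{-1/2}\!\!\sum_{i:\,\omega_i=q,\,X_i\in E}\!\!\underline{\rm sign}\big(\pm(g(X_i)-Y_i)\big)-\Gamma(E)\Big).$$

Additive corrections of this type are due to Dümbgen and Spokoiny [8]. Weights based on description length are familiar from Barron and Cover [2]. For the inversion of sign-tests in parametric quantile regression see [4].

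## 3. Definition of the bands

Let $\kappa_q:=(2\log(2^{q+1}/\alpha))^{1/2}$. Starting from $\mathcal C_0:=\mathcal G$ and $\tilde g^{(0)}:=0$, define

$$\mathcal C_q:=\big\{g\in\mathcal C_{q-1}:T_q(g\,|\,\tilde g^{(q-1)})\le\kappa_q\big\}.$$

Then pick $\tilde g^{(q)}\in\mathcal C_q$ by any measurable rule which uses no responses of later stages, with $\tilde g^{(q)}:=0$ if $\mathcal C_q$ is empty. Such rules exist. Indeed, it suffices to search among piecewise linear components with kinks at the observed covariate values, and this amounts to finitely many systems of linear inequalities.

With $\mathcal C:=\bigcap_q\mathcal C_q$ we set

$$\hat L:=\inf_{g\in\mathcal C}g,\qquad\hat U:=\sup_{g\in\mathcal C}g,\qquad\hat L_k:=\inf_{g\in\mathcal C}g_k,\qquad\hat U_k:=\sup_{g\in\mathcal C}g_k.$$

To verify (2), condition on the labels and on the responses of the stages before $q$. The test sets of stage $q$ are then fixed. For either choice of $\pm$, the variables $\underline{\rm sign}(\pm(f(X_i)-Y_i))$ with $\omega_i=q$ are independent with nonpositive means. By Hoeffding's inequality,

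$$\mathbb P\big(T_q(f\,|\,\tilde g^{(q-1)})>\kappa_q\big)\le2\sum_E\pi(E)e^{-\kappa_q^2/2}\le2^{-q}\alpha.$$

Hence $f\in\mathcal C$ with probability at least $1-\alpha$.

## 4. Asymptotic properties

Now $d$, $f$, the design and the error distributions may depend on $n$. We keep $s$, $J$, $\alpha$, a constant $A\ge1$ and an interval $[a,b]$ with $J\subset(a,b)$ fixed, and we assume that

$$\rho_n:=\log(nd+1)/n\to0.$$

Let $\mathcal S$ be the family of nonempty index sets $S$ with $\#S\le2s$ which contain all $k\ge1$ with $f_k\ne0$. A set of the form (3) is *admissible* if $S\in\mathcal S$ and there is an $\ell$ such that $|E|\ge\ell\rho_n^{3/4}$ and each $E_k$ is a union of at most $\ell$ dyadic subintervals of $[a,b]$ of length at least $\rho_n$.

(A1) For large $n$, every admissible set $E$ contains at least $n|E|/A$ design points.

(A2) We have ${\rm dev}(f_k,[a,b])\le A$ for all $k$. If $(X_{i,k})_{k\in S}\in[a,b]^S$ for some $S\in\mathcal S$, then

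$$\min\big\{\mathbb P(Y_i<f(X_i)+r),\ \mathbb P(Y_i>f(X_i)-r)\big\}\ge\frac{1+r/A}2\qquad\text{for }0<r\le1/A.$$

For $d=1$ both conditions follow from the assumptions of [7, Theorem 1]. As for (A1), note that intervals shorter than $\rho_n^{3/4}/2$ make up at most half of an admissible set.

If the design is random, we require (A1) with probability tending to one, while the model and (A2) refer to conditional distributions. The counting argument in step I below gives (A1), with a suitable constant, whenever a fixed fraction of the design is an i.i.d. sample whose marginal densities on the cubes $[a,b]^S$ are uniformly bounded away from zero. The other design points are arbitrary.

Two further conditions are used only where stated.

(A3) The pairs $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$. For each $S\in\mathcal S$, the subvector $X_S$ has a density $p_S$ with values in $[1/A,A]$ on $[a,b]^S$. Given $X_S=x\in[a,b]^S$, the error $Y-f(X)$ has a density $\phi_S(\cdot\,|\,x)\le A$.

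(A4) For each $S\in\mathcal S$, the function $\lambda(x):=2p_S(x)\phi_S(0\,|\,x)$ is $A$-Lipschitz on $[a,b]^S$. Moreover, $|\phi_S(r\,|\,x)-\phi_S(0\,|\,x)|\le A|r|^\gamma$ for a fixed $\gamma\in(1/4,1]$.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) If all $f_k$ are linear on $[a,b]$, and $a<a'<b'<b$, then*

$$\sup_{[a,b]^d}(f-\hat L)^++\sup_{[a',b']^d}(\hat U-f)^+=O_p\big((\log(ed)/n)^{1/2}\big).$$

*(b) Let $|f_k'(t)-f_k'(u)|\le L|t-u|^{\beta-1}$ for all $k$ and $t,u\in[a,b]$, with fixed $L$ and $\beta\in(1,2]$. If $\beta=2$ and $d>1$, assume (A3) as well. Then, with $\delta_n:=\rho_n^{1/(2\beta+1)}$,*

$$\sup_{[a,b]^d}(f-\hat L)^++\sup_{[a+\delta_n,b-\delta_n]^d}(\hat U-f)^+=O_p\big(\rho_n^{\beta/(2\beta+1)}\big).$$

If $d$ grows at most polynomially, the rate in part (b) is the minimax rate for estimating a single convex curve in supremum norm; see Lebair, Shen and Wang [11].

Part (b) is a special case of a pointwise bound. Define

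$$\sigma_n(h):=\Big(\frac{\log(ed)+\log^+(1/h)}{nh}\Big)^{1/2},\qquad w_k^\pm(t):=\inf_I\big({\rm dev}(f_k,I)+\sigma_n(|I|)\big).$$

The infimum is over compact intervals $I\subset[a,b]$ with $|I|\ge\rho_n^{1/2}$. For $w_k^-$ they must contain $t$, and for $w_k^+$ they must have midpoint $t$. We set $\inf\emptyset:=\infty$. These quantities balance bias against noise for the curve $f_k$ alone, in the spirit of the local benchmarks in [3].

**Theorem 2.** *Assume (A1) and (A2). In each of the cases below and for any $\epsilon>0$, there is a constant $K$ such that for large $n$, with probability at least $1-\epsilon$,*

$$f_k(t)-\hat L_k(t)\le K\big(w_k^-(t)+r_n\big),\qquad\hat U_k(t)-f_k(t)\le K\big(w_k^+(t)+r_n\big), \tag{4}$$

$$f(x)-\hat L(x)\le K\big(\max_kw_k^-(x_k)+r_n\big),\qquad\hat U(x)-f(x)\le K\big(\max_kw_k^+(x_k)+r_n\big) \tag{5}$$

*for all $k\ge1$, $t\in[a,b]$ and $x\in[a,b]^d$.*

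*(a) One may take $r_n=\rho_n^{2/5-\eta}$ for any fixed $\eta>0$. If $d=1$, then (5) holds with $r_n=0$.*

*(b) Under (A3) one may take $r_n=\rho_n^{2/5}$.*

*(c) Under (A3) and (A4) one may take $r_n=0$.*

Thus kinks in one component do not affect the bound for another. In case (c) with fixed $d$, a linear component is enclosed at rate $n^{-1/2}$ on $[a',b']$, whatever the shapes of the others.

In the proofs we write $\rho$ and $\sigma$ for $\rho_n$ and $\sigma_n$. We fix $\epsilon$, take $n$ large, and discard finitely many events whose total probability is at most $\epsilon$. Positive constants $c,C$, and those hidden in $\lesssim$, depend only on $\epsilon$ and the fixed quantities.

For each $g\in\mathcal G$ we fix a set $S=S(g)\in\mathcal S$ containing all $k\ge1$ with $g_k\ne0$. We put $\Delta:=g-f$ and $\Delta_k:=g_k-f_k$. Note that $\sigma$ is decreasing and that $\sigma(h)\lesssim(\rho/h)^{1/2}$ for $h\ge\rho$.

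*Proof of Theorems 1 and 2, step I: the power of the tests.* Fix an integer $Q$ and put $\tau(E):=\Gamma(E)/(n|E|)^{1/2}$. We claim that for all $q\le Q$, all $g\in\mathcal C_q$ and all admissible test sets $E$ of stage $q$ with $\tau(E)\le c$,

$$\inf_E\Delta\le C\tau(E)\quad\text{and}\quad\sup_E\Delta\ge-C\tau(E). \tag{6}$$

There are at most $(nd+1)^{C\ell}$ admissible sets with a given $\ell$. For each of them, $N_q(E)$ is binomial with mean at least

$$cn|E|\ge c\ell\rho^{-1/4}\log(nd+1).$$

By Chernoff's inequality and a union bound we may assume that $N_q(E)\gtrsim n|E|$ for all admissible $E$ and all $q\le Q$.

Condition as in Section 3, and let $z:=C\tau(E)\le1/A$. By (A2), the variables $\underline{\rm sign}(f(X_i)+z-Y_i)$ with $\omega_i=q$ and $X_i\in E$ have means at least $z/A$. Outside an event of probability $\pi(E)e^{-t^2/2}$, their sum is at least

$$N_q(E)z/A-N_q(E)^{1/2}(\Gamma(E)+t).$$

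For a large constant $t$ we may assume this for all $q$ and $E$ in question. If some $g\in\mathcal C_q$ has $\Delta\ge z$ on $E$, monotonicity of the sign function gives

$$z\le A\,(2\Gamma(E)+\kappa_Q+t)\,N_q(E)^{-1/2}.$$

This is false if $C$ is large enough. The second half of (6) is proved in the same way.

A box $R\subset[a,b]^S$ with $|R|\ge\rho^{2/3}$ contains a product of dyadic intervals with volume at least $c|R|$. This product is admissible and has $\Gamma^2\lesssim\log(ed)+\log^+(1/|R|)$. Hence every $g\in\mathcal C_1$ satisfies

$$\inf_R\Delta\le C\sigma(|R|)\quad\text{and}\quad\sup_R\Delta\ge-C\sigma(|R|). \tag{7}$$

*Step II: consequences of convexity.* Let $\psi$ be convex on an interval $I$, let $\theta:={\rm dev}(\varphi,I)<\infty$, and put $D:=\psi-\varphi$. Then $D$ is within $\theta$ of a convex function. Thus for $u\le t\le v$ in $I$,

$$D(t)\le\max(D(u),D(v))+2\theta. \tag{8}$$

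Next let $t,v\in I$ and $u=(1-\mu)t+\mu v$ with $0\le\mu\le1/2$. If $D(u)\ge-z$ and $D(v)\le z$ for some $z\ge0$, then

$$D(t)\ge-\frac{1+\mu}{1-\mu}(z+\theta)-\theta\ge-3z-4\theta. \tag{9}$$

Call an interval *$z$-bad* for $D$ if $D>z$ throughout it or $D<-z$ throughout it. We shall use (8) and (9) in two forms.

(G1) If no subinterval of $I$ of length $|I|/8$ is $z$-bad, then $D\ge-3z-4\theta$ on $I$, and $D\le z+2\theta$ at the midpoint of $I$.

(G2) If $I$ is dyadic and none of the eleven intervals forming $I^5$ is $z$-bad, then $|D|\le3z+4\,{\rm dev}(\varphi,I^5)$ on $I$. Here $\psi$ is convex on $I^5$.

For the lower bound in (G1), take $u$ and $v$ on the longer side of $t$, with $|u-t|\le|I|/8$ and $|v-t|\ge3|I|/8$. For the lower bound in (G2), take them in the first and the fifth right neighbor of $I$.

If $d=1$, then (7) and (G1), applied to $D=\Delta$, give (5) with $r_n=0$.

For general $d$ let $\theta_0:=\sum_k{\rm dev}(f_k,[a,b])\le sA$, and let $g\in\mathcal C_1$. On $[a,b]^S$ the function $\Delta$ is within $\theta_0$ of an additive function $\chi$ with convex components. Each component is at least its value at $x_k$ on one side of $x_k$. So $\chi\ge\chi(x)$ on a box with volume at least

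$$v(x):=\prod_{k\in S}\min(x_k-a,b-x_k).$$

By (7),

$$\Delta(x)\le2\theta_0+C\sigma(v(x))\qquad\text{if }v(x)\ge\rho^{2/3}. \tag{10}$$

Now let $x\in[a,b]^S$ be arbitrary, and let all coordinates of $y$ range over the middle third of $[a,b]$. Convexity of $\chi$ and (10) give

$$\Delta((x+y)/2)\le\Delta(x)/2+3\theta_0+C\sigma(1).$$

The points $(x+y)/2$ fill a box with volume at least $c$, so (7) yields

$$\Delta(x)\ge-6\theta_0-C\sigma(1). \tag{11}$$

With $\theta_0=0$, inequalities (10) and (11) prove Theorem 1 (a).

*Step III: proof of Theorem 2 (a).* We show that after finitely many stages the pilot identifies, in each coordinate, a large set on which all surviving candidates are accurate.

We may assume $\eta<1/5$. Let $h$ and $z$ be integer powers of two with

$$\rho^{1/5}\le h<2\rho^{1/5},\qquad\rho^{2/5-\eta}\le z<2\rho^{2/5-\eta}.$$

Fix a dyadic interval $I_*$ whose closure lies in $(a,b)$, and divide it into $N=|I_*|/h$ *cells* of length $h$. Call a cell $I$ *$k$-flat* if $I^{15}\subset I_*$ and ${\rm dev}(f_k,I^{15})\le z$.

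By (A2), the variation of $f_k'$ on $I_*$ is bounded. Moreover, ${\rm dev}(f_k,I)$ is at most $|I|$ times the variation of $f_k'$ on $I$. Hence the numbers ${\rm dev}(f_k,I^{15})$ with $I^{15}\subset I_*$ add up to $O(h)$. It follows that all but $O(1+h/z)=o(N)$ cells are $k$-flat.

Fix a power of two $M\ge400s$ and put

$$z_q:=M^qz,\qquad\nu_q:=\rho^{(q-1)\eta}N/200.$$

**Claim.** *For every $g\in\mathcal C_1$ there are numbers $u_k=u_k(g)$, equal to zero for $k\notin S$, such that*

$$\Big|\Delta_0+\sum_ku_k\Big|\le z_1 \tag{12}$$

*and the following holds for each fixed $q\ge1$. If $g\in\mathcal C_q$, then for every $k\ge1$ at most $\nu_q$ cells are $z_q$-bad for $D_k:=\Delta_k-u_k$.*

*The case $q=1$.* Let $j:=\lceil N/400\rceil$. For $k\in S$, let $u_k$ be the $j$-th largest of the infima of $\Delta_k$ over the cells. Let $v_k$ be the $j$-th smallest of the suprema.

A product of unions of $j$ cells is admissible and has $\tau\lesssim(N\rho)^{1/2}=o(z)$. Thus (6) gives

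$$\Delta_0+\sum_{k\in S}u_k\le z,\qquad\Delta_0+\sum_{k\in S}v_k\ge-z.$$

Each $\Delta_k$ is bounded below on $I_*$, so all $u_k$ are finite.

Fewer than $j$ cells have infimum above $u_k$, and fewer than $j$ have supremum below $v_k$. Hence some $k$-flat cell has supremum at least $v_k$ while both of its neighbors have infimum at most $u_k$. By (8), $v_k\le u_k+2z$.

Together with the last display, this gives (12) and $u_k-v_k\le4sz<z_1$. So a $z_1$-bad cell has infimum above $u_k$ or supremum below $v_k$. There are at most $2(j-1)\le\nu_1$ such cells.

*From $q$ to $q+1$.* Let $g\in\mathcal C_{q+1}$. Both $g$ and $\tilde g:=\tilde g^{(q)}$ belong to $\mathcal C_q$. For $m\in S$ put $\tilde D_m:=\tilde g_m-f_m-u_m(\tilde g)$, and mark the cells which are $z_q$-bad for $D_m$ or for $\tilde D_m$. At most $2\nu_q$ cells are marked.

Let $B_m$ be the union of the cells $I$ such that $I^{15}$ lies in $I_*$ and contains no marked cell. Then $B_m$ consists of at most $2\nu_q+1$ intervals and contains at least $N-30-62\nu_q\ge3N/5$ cells. Let $F_m$ be the set from Section 2 with interval length $h$ and threshold $8z_q$, and put $V_m:=B_m\cap F_m$. We show that

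$$|V_m|\ge|I_*|/2\quad\text{and}\quad|D_m|\le175z_q\ \text{ on }V_m. \tag{13}$$

If $I\subset B_m$ is $m$-flat, then (G2) gives $|\tilde D_m|\le7z_q$ on $I^{10}$. Thus ${\rm dev}(\tilde g_m,I^{10})\le8z_q$, that is, $I\subset F_m$. This proves the first half of (13).

Now let $I$ be any cell of $V_m$. We apply (G2) with the roles reversed, taking $\psi=f_m$ and $\varphi=\tilde g_m-u_m(\tilde g)$. This gives $|\tilde D_m|\le35z_q$ on $I^5$, whence ${\rm dev}(f_m,I^5)\le43z_q$. Another application of (G2), with $\psi=g_m$ and $\varphi=f_m+u_m(g)$, gives the second half of (13).

Suppose that $D_k>z_{q+1}$ throughout $i\ge1$ cells. Then $k\in S$ and $i\le\nu_q$. Let $E$ be the test set of stage $q+1$ whose $k$-th factor is the union of these cells and whose other factors are the sets $V_m$, $m\in S\setminus\{k\}$. By (12) and (13),

$$\Delta\ge z_{q+1}-z_1-350sz_q\ge z\quad\text{on }E.$$

We have $|E|\gtrsim ih$, so $E$ is admissible with $\ell=N$. Each interval of $B_m$ is a union of $O(\log N)$ dyadic intervals of length at least $h$. Intersecting with $F_m$ adds only $O(\log(1/\rho))$ to $\Gamma(E)^2$. Therefore

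$$\Gamma(E)^2\lesssim\nu_q\log(N)\log(nd+1).$$

By (6), $\tau(E)\gtrsim z$, and consequently

$$i\lesssim\frac{\nu_q\,\rho\log N}{hz^2}\lesssim\nu_q\,\rho^{2\eta}\log(1/\rho).$$

For large $n$ this gives $i\le\nu_{q+1}/2$. Cells on which $D_k<-z_{q+1}$ are counted in the same way, and the claim follows.

*Conclusion.* Fix $q$ with $(q-1)\eta>1/5$, so that $\nu_q<1$, and take $Q:=q+1$ in step I. For $g\in\mathcal C$ the construction above then marks no cell.

Let $I_{**}$ be the second quarter of $I_*$. The factor $I_{**}\cap F_m$ is contained in $V_m$. It contains all $m$-flat cells of $I_{**}$, so its measure is at least $|I_{**}|/2$.

Given $k\in S$ and an interval $I\subset[a,b]$ with $|I|\ge\rho^{1/2}/8$, choose a dyadic interval $I'\subset I$ with $|I'|\gtrsim|I|$. Let $E$ have $k$-th factor $I'$ and other factors $I_{**}\cap F_m$. This set is admissible, because $|E|/N\gtrsim\rho^{7/10}$. Furthermore,

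$$\tau(E)\lesssim\Big(\frac{\log(ed)+\log(1/\rho)}{n|I|}\Big)^{1/2}\lesssim\sigma(|I|)+z,$$

as one sees by treating $|I|<\rho^{1/5}$ and $|I|\ge\rho^{1/5}$ separately. The right side tends to zero uniformly in $I$. By (6), (12) and (13), the interval $I$ is not $C(\sigma(|I|)+z)$-bad for $D_k$. Hence (G1) yields

$$-C(w_k^-+z)\le\Delta_k-u_k\le C(w_k^++z)\quad\text{on }[a,b].$$

It remains to bound $u_k$. On $J$ we have

$$w_k^-(t)\le w_k^+(t)\le{\rm dev}(f_k,[t-h,t+h])+\sigma(2h).$$

Since $f_k'$ has bounded variation near $J$, the integral of the right side over $J$ is $O(h^2+\sigma(h))=O(\rho^{2/5})$. Now $\int_J\Delta_k=0$ gives $|u_k|\lesssim z$, and (12) gives $|\Delta_0|\lesssim z$. This proves (4), and summation over $k\in S$ proves (5).

*Step IV: an $L^2$ bound under (A3).* Put $a_n:=a+\rho^{3/5}$, $b_n:=b-\rho^{3/5}$ and $\Omega:=[a_n,b_n]^S$. Norms refer to Lebesgue measure on $\Omega$ or on $[a_n,b_n]$.

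Let $g\in\mathcal C_1$. Apply (10) and (11) with all but one of the coordinates equal to $(a+b)/2$. This shows that each $\Delta_k$ has bounded oscillation on $[a_n,b_n]$. By the centering, $\Delta_0$ and all $\Delta_k$ are bounded there.

Subtracting an affine function from $f$, $g$ and $Y$ changes neither $\Delta$ nor the signs. So we may assume that $f$ and $g$ are sums of convex functions of the coordinates in $S$, each bounded by a constant $C_0$ on $[a_n,b_n]$.

Define

$$G(x,r):=2\,\mathbb P(Y-f(X)\le r\,|\,X_S=x)-1,\qquad W(x):=p_S(x)\,G(x,\Delta(x)).$$

By (A2) and (A3), $G(x,\cdot)$ is nondecreasing and $2A$-Lipschitz, vanishes at zero, and satisfies $|G(x,r)|\ge\min(|r|,1/A)/A$. Hence $W\Delta\gtrsim\Delta^2$ and $|W|\lesssim|\Delta|$ on $\Omega$. We claim that

$$\Big|\int_RW\Big|\lesssim|R|\,\sigma(|R|)\quad\text{for all }g\in\mathcal C_1\text{ and all boxes }R\subset\Omega. \tag{14}$$

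First let $R$ be a product of dyadic intervals, and put $P(R):=\mathbb P(X_S\in R)$. Given their indices, the $N_1(R)$ observations of stage one in $R$ are i.i.d. Consider the functions $\underline{\rm sign}(\pm(g(x)-y))$, where $g$ runs through all sums of convex functions of the coordinates in $S$ bounded by $C_0$. Their conditional means are $\pm\int_RW/P(R)$.

By Gao and Wellner [9, Theorem 1.1], the convex functions from $[0,1]$ to $[-1,1]$ are covered by $\exp(C\xi^{-1/2})$ brackets of $L^1$-size $\xi$. We apply this to each rescaled side of $R$ and use the density bounds in (A3). It follows that our class of sign functions is covered by $\exp(C/\xi)$ brackets of conditional $L^2$-size $\xi\le1$.

For functions bounded by one, the expected supremum of the centered sums over $m$ i.i.d. observations is at most a universal constant times

$$m^{1/2}\int_0^1\big(1+\log N_{[\,]}(\xi)\big)^{1/2}d\xi,$$

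where $N_{[\,]}$ is the $L^2$ bracketing number; see [16, Theorem 2.14.2]. Here the integral is bounded. By the bounded differences inequality, the supremum is at most $N_1(R)^{1/2}(C+\Gamma(R)+t)$ outside an event of probability $\pi(R)e^{-t^2/2}$.

If $nP(R)\ge8(\Gamma(R)^2+t^2)$, then $N_1(R)\ge nP(R)/4$ outside another event of that probability. For a large constant $t$ we discard all these events. The inequality $T_1(g\,|\,0)\le\kappa_1$ then gives

$$\Big|\int_RW\Big|\lesssim\Gamma(R)\,(P(R)/n)^{1/2}.$$

If $nP(R)<8(\Gamma(R)^2+t^2)$, the same bound follows from $|\int_RW|\le P(R)$. This proves (14) for dyadic boxes.

Up to a null set, each side of a general box is a disjoint union of dyadic intervals, with boundedly many of each length. The resulting bounds decay geometrically in each coordinate, apart from a logarithmic factor, and they add up to (14).

Since $|W|\le A$, inequality (14) implies

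$$\Big|\int_RW\Big|\lesssim\min\big((\rho|R|)^{1/2},\ \sigma(1)\big). \tag{15}$$

We need three elementary facts. First, averaging over $J$ in all coordinates, or in all but one, shows that

$$|\Delta_0|+\sum_{k\in S}\|\Delta_k\|_2\lesssim\|\Delta\|_2. \tag{16}$$

The same holds for any additive function with centered components. Second, integration by parts gives

$$\Big|\int_Iv\varphi\Big|\le\Big(\sup_I|\varphi|+{\rm TV}_I(\varphi)\Big)\sup_{\text{intervals }I'\subset I}\Big|\int_{I'}v\Big|. \tag{17}$$

Third, for $N\ge2$ every convex $\varphi:[0,1]\to[-1,1]$ is within $L^2$-distance $O(N^{-2})$ of a piecewise affine function with $O(N)$ pieces.

To verify the third fact, let $1\le j\le4\log_2N$ and $m_j:=\lceil2^{-j/8}N\rceil$. On $[2^{-j-1},2^{-j}]$ we have $|\varphi'|\le2^{j+2}$. Cut this interval into at most $2m_j$ pieces of length at most $2^{-j-1}/m_j$, inside each of which $\varphi'$ varies by at most $2^{j+3}/m_j$. The chords have error at most $4/m_j^2$, so they contribute $O(2^{-j/2}N^{-4})$ to the squared distance. Use the zero function on the remaining interval at $0$, whose length is $O(N^{-4})$, and treat $[1/2,1]$ symmetrically.

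Thus $\|\Delta_k-\psi_k\|_2\lesssim N^{-2}$ for a piecewise affine $\psi_k$ with $O(N)$ pieces. Let $W_k(x_k)$ be the integral of $W$ over the other coordinates of $\Omega$. On each piece $I$ we have $\sup_I|\psi_k|\le2|I|^{-1/2}\|\psi_k\|_{L^2(I)}$. Hence (15) and (17) give

$$\Big|\int_IW_k\psi_k\Big|\lesssim\rho^{1/2}\|\psi_k\|_{L^2(I)}.$$

We sum over the pieces by the Cauchy–Schwarz inequality and use (16) and $\|W_k\|_2\lesssim\|\Delta\|_2$. The result is

$$\|\Delta\|_2^2\lesssim\Delta_0\int_\Omega W+\sum_{k\in S}\int W_k\Delta_k\lesssim(N\rho)^{1/2}\big(\|\Delta\|_2+N^{-2}\big)+N^{-2}\|\Delta\|_2.$$

With $N:=\lceil\rho^{-1/5}\rceil$ we obtain

$$\|\Delta\|_2\lesssim\rho^{2/5}. \tag{18}$$

*Step V: proof of Theorem 2 (b).* Let $k\in S$, and let $I\subset[a_n,b_n]$ have length at least $\rho^{1/2}/16$. Suppose that $\Delta_k\ge z$ on $I$, where $0\le z\le z_*$ and $z_*$ is a small constant. Put $\Delta_{-k}:=\Delta-\Delta_k$, which does not depend on $x_k$. On the strip $R:=\{x\in\Omega:x_k\in I\}$,

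$$W(x)\ge p_S(x)\,G(x,z+\Delta_{-k}(x))\ge cz-C|\Delta_{-k}(x)|. \tag{19}$$

Integration over $R$, together with (14), (16) and (18), gives $z\lesssim\sigma(|I|)+\rho^{2/5}$. This bound tends to zero uniformly in $I$, so the restriction $z\le z_*$ is immaterial. The same argument applies to $-\Delta_k$.

An interval $I\subset[a,b]$ of length at least $\rho^{1/2}/8$ has at least half of its length in $[a_n,b_n]$. Hence it is not $C(\sigma(|I|)+\rho^{2/5})$-bad for $\Delta_k$. Now (G1) proves (4). Since $|\Delta_0|\lesssim\rho^{2/5}$, (5) follows as well.

*Proof of Theorem 2 (c).* Under (A4) we have $c\le\lambda\le C$ and

$$|p_S(x)G(x,r)-\lambda(x)r|\lesssim|r|^{1+\gamma}.$$

Since $\gamma>1/4$, inequality (18) gives $\|\Delta\|_2^{1+\gamma}\lesssim\sigma(1)$. By (15), it follows that $|\int_R\lambda\Delta|\lesssim\sigma(1)$ for all boxes $R\subset\Omega$.

We remove the weight $\lambda$ by means of the projection equations familiar from backfitting [13]. The additive functions form a closed subspace of $L^2(\Omega)$ by (16). Let $\varphi=\sum_{k\in S}\varphi_k(x_k)$ be the projection of $1_R/\lambda$ onto this subspace in $L^2(\lambda\,dx)$. By (16) we may assume $\|\varphi_k\|_2\lesssim1$. For almost every $x_k$,

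$$\varphi_k(x_k)\int\lambda\,dx_{-k}+\int\lambda\sum_{m\ne k}\varphi_m\,dx_{-k}=\int1_R\,dx_{-k}.$$

The two integrals on the left are bounded and $C$-Lipschitz in $x_k$, and the first is bounded away from zero. The right side is a bounded multiple of the indicator of an interval. So $\varphi_k$ has a version whose supremum norm and total variation are $O(1)$. By (17),

$$\Big|\int_R\Delta\Big|=\Big|\int_\Omega\varphi\lambda\Delta\Big|\lesssim\sigma(1).$$

We choose all sides of $R$, or all but one, equal to $J$. This shows that $|\Delta_0|\lesssim\sigma(1)$, and that $|\int_I\Delta_m|\lesssim\sigma(1)$ for all $m\in S$ and all intervals $I\subset[a_n,b_n]$. Since $\lambda$ is Lipschitz, (17) now gives $|\int\lambda\Delta_{-k}\,dx_{-k}|\lesssim\sigma(1)$ for every $x_k$.

For small $z_*$ we may replace (19) with

$$W\ge cz+\lambda\Delta_{-k}-C|\Delta_{-k}|^{1+\gamma}.$$

The argument for part (b) then yields (4) and (5) with $r_n=\sigma(1)$. This term can be dropped, because $w_k^\pm\ge\sigma(b-a)\gtrsim\sigma(1)$.

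*Proof of Theorem 1 (b).* Here ${\rm dev}(f_k,I)\le L|I|^\beta$ and $\sigma(\delta_n)\lesssim\delta_n^\beta$. Thus $w_k^-\lesssim\delta_n^\beta$ on $[a,b]$, and $w_k^+\lesssim\delta_n^\beta$ on $[a+\delta_n,b-\delta_n]$. If $\beta<2$, apply Theorem 2 (a) with $\eta:=2/5-\beta/(2\beta+1)$. If $\beta=2$, apply Theorem 2 (b), or the statement for $d=1$ in Theorem 2 (a). $\square$

## 5. Open questions

For $\beta=2$ and $d>1$, conditions (A1) and (A2) alone give the rate $\rho_n^{2/5-\eta}$ for every $\eta>0$. We do not know whether $\eta=0$ is possible there without (A3).

Our constants depend on $s$ and have not been optimized, and the bands depend on the random labels. Unlike [7], we do not provide a polynomial-time algorithm for computing them.
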